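# Reconstruction of Depth-4 Circuits with Any Growing Top Fan-in is Hard under Low-Noise Ring-LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a conditional lower bound for reconstructing $\Sigma\Pi\Sigma\Pi(k)$ circuits, i.e. depth-4 circuits with top fan-in $k$. Assume that low-noise Ring-LPN is hard over a finite field $\mathbb F$. Then for every $c$ there is a *constant* $k$ such that $\Sigma\Pi\Sigma\Pi(k)$ circuits of size $s$ over $\mathbb F$ cannot be reconstructed in time $O(s^c)$. This holds even if the algorithm may query extension fields and may output any efficiently evaluable representation. Consequently, no polynomial-time algorithm handles a top fan-in that tends to infinity, however slowly, and the problem is not fixed-parameter tractable in $k$.

The hard circuits are not multilinear. They have $O(c)$ variables and $O(c)$ factors in each product gate. For such circuits, the exponent of plain sparse interpolation is therefore optimal up to a constant factor.

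Under the related quasi-abelian syndrome decoding assumption, we prove the same lower bound for depth-4 circuits of constant individual degree and unrestricted top fan-in. Both proofs pack polynomially many Ring-LPN samples into a few product gates, so that each sample conceals what its neighbour leaks.

## 1 Introduction

In the reconstruction problem, an algorithm may evaluate an unknown polynomial $f$ at points of its choice. It is promised that $f$ has a small arithmetic circuit of a given kind, and it must find a short description of $f$. Most worst-case algorithms for circuits of depth 3 or 4 restrict the fan-in $k$ of the output gate.

At depth 3, this line of work begins with [Shp09, KS09]. For multilinear depth-3 circuits there are polynomial-time algorithms for constant $k$ [BSV21], and even algorithms with running time $g(k)\cdot\mathrm{poly}(n)$ [PSV24]; see also [BS24] for tensors. At depth 4, Gupta, Kayal and Lokam [GKL12] gave a polynomial-time algorithm for multilinear circuits with $k=2$, over any field. They asked about larger and non-constant $k$. Bhargava, Saraf and Volkovich [BSV20] handled multilinear circuits with any constant $k$, in time quasi-polynomial in the circuit size and the field size. Shpilka and Tal [ST26] allow unbounded $k$ in polynomial time when each product gate is a high power of a sparse polynomial. It is natural to ask whether general depth-4 circuits can be handled once $k$ is allowed to grow a little.

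The classical hardness results do not answer this question. The NP-hardness of tensor rank [Hås90] concerns algorithms whose output has a prescribed form. The cryptographic lower bound of Klivans and Sherstov [KSh09] concerns learning from examples, without queries. Fortnow and Klivans [FK09] show that reconstruction implies circuit lower bounds, which does not make reconstruction impossible.

Nor is it enough to arithmetize a Boolean pseudorandom function. A reconstruction algorithm can query outside the Boolean cube, where pseudorandomness promises nothing. What is needed is a *pseudorandom polynomial*. Such polynomials were sought by Aaronson and Drucker [AD08] and in the study of algebraic natural proofs [FSV18, GKSS17]; see also [Nar26, §1.7].

In this work we show that, under a Ring-LPN assumption, a sum of constantly many products of constantly many sparse polynomials can already be pseudorandom. It looks like a uniform element of a space whose dimension is any desired power of the circuit size. We know of no earlier lower bound of this kind for bounded top fan-in.

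The closest earlier constructions are the trapdoored matrices of Vaikuntanathan and Zamir [VZ25] and of Braverman and Newman [BN25]. These give pseudorandom bilinear forms with circuits of nearly linear size, so the gap between size and dimension is at most quadratic. We borrow from them the idea of recursively replacing the random part of an LPN sample by a pseudorandom one.

### 1.1 Depth-4 $\Sigma\Pi\Sigma\Pi(k)$ circuits and Ring-LPN

Throughout, $\mathbb F$ is a fixed finite field with $q$ elements. A $\Sigma\Pi\Sigma\Pi(k)$ circuit computes

$$f(x_1,\dots,x_n)=\sum_{i=1}^{k}\prod_{j=1}^{d_i}P_{ij}, \tag{1}$$

where each *factor* $P_{ij}$ is written as a sum of monomials. Size is the number of wires. Thus a monomial of degree $d$ costs $d$, and the degree of $f$ is polynomial in the size. A polynomial is *$t$-sparse* if it has at most $t$ terms.

A *reconstruction algorithm* receives $n$, a size bound $s$, and a blackbox that evaluates $f$ over finite extensions of $\mathbb F$. With probability at least $2/3$ it must output a string from which some fixed polynomial-time procedure evaluates $f$ at any such point. An unrestricted arithmetic circuit is one allowed output.

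We next state the assumptions. Let $R$ be a commutative $\mathbb F$-algebra of dimension $M$, with a fixed basis of monomials. A *Ring-LPN sample of weight $t$* is a tuple

$$(a_1,\dots,a_\kappa,\ e_0+a_1e_1+\dots+a_\kappa e_\kappa). \tag{2}$$

Here the $a_\nu\in R$ are independent and uniform. The tuple $(e_0,\dots,e_\kappa)$ is drawn independently from a *noise distribution* on tuples of $t$-sparse elements.

Call a family of rings *hard* if there is a constant $\kappa\ge1$ with the following property. For every $\varepsilon>0$, some efficiently samplable noise distribution of weight at most $M^\varepsilon$ makes (2) indistinguishable from uniform by circuits of size $\mathrm{poly}(M)$.

**Assumption A (low-noise Ring-LPN).** There are an integer $\beta$, a set $\mathcal M$ of integers that meets $[\mu,\beta\mu]$ for all large $\mu$, and scalars $\gamma_M\ne0$, such that the rings $\mathbb F[X]/(X^M-\gamma_M)$, $M\in\mathcal M$, form a hard family.

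**Assumption B (low-noise quasi-abelian syndrome decoding).** The group algebras $\mathbb F[G]$, for finite abelian groups $G$ of order prime to $q$, form a hard family.

Ring-LPN was introduced in [HKL+12], and its version for group algebras in [BCCD23]. Assumption B implies Assumption A. A single hard family suffices for Assumption A. Examples are the moduli $X^M-1$ with $M$ prime, used in quasi-cyclic encryption [ABD+18], and the moduli $X^M+1$ with $M$ a power of two and $q$ odd, used in [BCG+20].

Encryption schemes take noise of weight about $\sqrt M$. Our lower noise is the regime of pseudorandom correlation generators [BCG+20, BCCD23]. To our knowledge, the best attacks there take time exponential in the weight.

Our main theorem is the following.

**Theorem 1.** *Suppose Assumption A holds over $\mathbb F$. For every integer $c\ge1$ there is a constant $k=2^{O(c^2\log (c+1))}$ such that no randomized algorithm reconstructs $\Sigma\Pi\Sigma\Pi(k)$ circuits of size $s$ over $\mathbb F$ in time $O(s^c)$. More strongly, no polynomial-time algorithm reconstructs them with outputs of length $O(s^c)$. This holds already for circuits with $3c+1$ variables and at most $9c+4$ factors in each product gate.*

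**Corollary 1.** *Suppose Assumption A holds over $\mathbb F$.*

1. *For every function $k(s)\to\infty$, there is no polynomial-time reconstruction algorithm for $\Sigma\Pi\Sigma\Pi(k(s))$ circuits.*
2. *For no function $g$ can $\Sigma\Pi\Sigma\Pi(k)$ circuits be reconstructed in time $g(k)\cdot\mathrm{poly}(n,s)$. The exponent of $s$ must be $\Omega(\sqrt{\log k/\log\log k})$.*
3. *For depth-4 circuits with at most $d$ factors in each product gate, where $d$ is constant, the best exponent of $s$ is $\Theta(d)$.*

The lower bounds are immediate from Theorem 1. For the upper bound in part 3, the polynomial is $s^d$-sparse and can be interpolated [KS01].

Our second result keeps the circuits close to multilinear and leaves the top fan-in free.

**Theorem 2.** *Suppose Assumption B holds over $\mathbb F$. For every integer $c\ge1$ there is a constant $\Delta=2^{O(c^2)}$ with the following property. No polynomial-time algorithm with outputs of length $O(s^c)$ reconstructs the depth-4 circuits of size $s$ in which every gate has degree at most $\Delta$ in each variable.*

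Neither theorem applies to multilinear circuits. Theorem 1 also leaves open a polynomial-time algorithm for each fixed $k$, with an exponent that grows with $k$.

### 1.2 Basic idea and approach

Suppose we can produce pseudorandom univariate polynomials of degree less than $M$, and we want one of much larger degree. Let $a$ be such a polynomial, let $e,e'$ be sparse, and put $Z=X^M-1$. Write

$$ae+e'=(\text{remainder})+Z\cdot(\text{quotient}).$$

Ring-LPN says that the remainder is pseudorandom. A product gate, however, does not reduce modulo $Z$, and the quotient leaks the noise. Hiding the quotient with another pseudorandom polynomial would cost as much as we gained.

Instead we use $L$ samples with the same $a$, and form

$$f=\sum_{u=0}^{L-1}Z^u(ae_u+e'_u)+Z^Lg,$$

where $g$ is an independent pseudorandom polynomial of degree less than $M$. Expand $f$ in base $Z$. The quotient of sample $u$ lands in digit $u+1$. So $g$ hides the quotient of the last sample, which makes digit $L-1$ pseudorandom. That digit hides the quotient of the previous sample, and so on. Hence all $(L+1)M$ coefficients of $f$ are pseudorandom.

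On the other hand,

$$f=a\cdot\sum_uZ^ue_u+\sum_uZ^ue'_u+Z^L\cdot g,$$

and everything here except $a$ and $g$ is sparse. The dimension has grown by a *polynomial* factor $L$, while the top fan-in has grown by a *constant* factor. A constant number of rounds reaches any fixed power of $L$.

In one variable the degree would be as large as the dimension, so the circuit would not be small. We therefore work in several variables, as follows.

**The lower bound program:**

1. **Tile the monomials.** Cover a box of exponent vectors by tiles, each of which carries a copy of a hard ring.
2. **Place a sample on each tile.** Shift the samples by powers of the ring's defining relations, so that leakage moves only towards the boundary.
3. **Hide the boundary recursively.** The boundary regions, like the shared multipliers $a_\nu$, have polynomially smaller dimension.
4. **Count.** A uniform element of a large space has no short description, so a reconstruction algorithm would be a distinguisher.

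For group algebras the tiles can be taken axis-parallel. Section 3 treats this simpler case and proves Theorem 2. For a prescribed cyclic ring the tiles are skew, and we need a fact from the geometry of numbers. Section 4 treats that case and proves Theorem 1. The two sections can be read independently.

## 2 Preliminaries

**Notation:** $\mathcal U(V)$ denotes a uniform element of the finite vector space $V$, independent of everything else. For $v\in\mathbb Z^\rho$ we write $x^v=\prod_ix_i^{v_i}$. For a bounded set $S\subseteq\mathbb R^\rho$, we write $\langle S\rangle$ for the span of the Laurent monomials $x^v$ with $v\in S\cap\mathbb Z^\rho$. A *box* is a set $A=\prod_{i=1}^\rho[-n_i,n_i]$ with positive integer *sides* $n_i$. We put $\mathrm{vol}(A)=\prod_in_i$.

**Indistinguishability:** All objects depend on a parameter $\lambda\to\infty$, and polynomials are given by their coefficient lists. "Efficient" refers to randomized circuits of size $\mathrm{poly}(\lambda)$. We write $Y\approx Y'$ if every efficient test distinguishes $Y$ from $Y'$ with advantage $\lambda^{-\omega(1)}$.

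When the objects depend on a further choice, such as an index, we assert this for every way of making the choice as a function of $\lambda$. Taking the worst choice shows that the bound is uniform, so hybrid arguments with $\mathrm{poly}(\lambda)$ steps are valid. We apply the assumptions only to rings with $\lambda^{\Omega(1)}\le M\le\lambda^{O(1)}$.

**From pseudorandomness to hardness:** The following is the standard argument that pseudorandom objects cannot be learned (cf. [GGM86]).

**Lemma 1.** *Let $V$ be a space of $n$-variate polynomials of individual degree less than $D$, where $D^n\le\mathrm{poly}(\lambda)$. Let $f$ be a random element of $V$ with $f\approx\mathcal U(V)$. Suppose that $f$ always has a circuit of size at most $s$ in a class $\mathcal C$, and that $s^c=o(\dim V)$. Then no polynomial-time algorithm reconstructs $\mathcal C$ with outputs of length $O(s^c)$.*

*Proof.* Suppose there is such an algorithm. Given the coefficients of $g\in V$, run it within its time bound and answer its queries by evaluating $g$. Fix a set $S$ of $D$ elements in an extension field. Accept if the output obeys the length bound and evaluates to $g$ on all of $S^n$.

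This test is efficient, and it accepts $f$ with probability at least $2/3$. Each output string is accepted for at most one $g\in V$. So the test accepts $\mathcal U(V)$ with probability at most $2^{O(s^c)}q^{-\dim V}=o(1)$, a contradiction. ∎

**Lattice points in convex bodies:** We use the discrete John theorem. The form below is obtained by applying [TV06, Lemma 3.36] to a dilate of $K$ and discarding generators whose range is trivial.

**Lemma 2** (Discrete John theorem [TV06])**.** *For every $r$ there is a constant $J\ge1$ such that the following holds. Let $K\subseteq\mathbb R^\rho$, $\rho\le r$, be a bounded convex body that is symmetric about the origin. Then there are a box $A'\subseteq\mathbb R^{\rho'}$, $\rho'\le\rho$, and an injective linear map $\psi:\mathbb R^{\rho'}\to\mathbb R^\rho$ with integer matrix, such that*

$$K\cap\mathbb Z^\rho\subseteq\psi(A'\cap\mathbb Z^{\rho'})\qquad\text{and}\qquad\psi(A')\subseteq JK.$$

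### 2.1 Triangular sums

The next lemma isolates the way in which one sample hides the leakage of another.

**Lemma 3.** *Let $V=H_1\oplus\dots\oplus H_N\oplus U$ have dimension $\mathrm{poly}(\lambda)$. Let $a$ be a random string. Let $F_1,\dots,F_N\in V$ be independent given $a$, and efficiently samplable from $a$. Suppose that for each $\tau$:*

1. *the components of $F_\tau$ in $H_1,\dots,H_{\tau-1}$ are zero;*
2. *its component $F'_\tau$ in $H_\tau$ satisfies $(a,F'_\tau)\approx(a,\mathcal U(H_\tau))$.*

*Then $F_1+\dots+F_N+\mathcal U(U)\approx\mathcal U(V)$.*

*Proof.* Put

$$Y_\tau=F_1+\dots+F_\tau+\mathcal U(H_{\tau+1}\oplus\dots\oplus H_N\oplus U).$$

Then $Y_N$ is the given sum and $Y_0$ is uniform. By condition 1, $F_\tau-F'_\tau$ lies in the space on which the last summand of $Y_\tau$ is uniform. So replacing $F_\tau$ by $F'_\tau$ does not change the distribution of $Y_\tau$.

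Given a pair $(a,w)$, sample $F_1,\dots,F_{\tau-1}$ from $a$, and add $w$ and the uniform summand. The two distributions in condition 2 then yield $Y_\tau$ and $Y_{\tau-1}$ respectively. Hence $Y_\tau\approx Y_{\tau-1}$ for every $\tau$. ∎

## 3 Hardness for Circuits of Bounded Individual Degree

In this section Assumption B is in force. Fix a constant $h\ge1$. Let $L\ge2$ be prime to $q$, let $r$ be the number of variables, and put $\lambda=L^r$. We use the assumption with $\varepsilon=1/h$.

For $\mathbf m\in\{0,\dots,h\}^r$, let $V_{\mathbf m}$ be the space of polynomials of degree less than $L^{m_i}$ in each $x_i$. Put $z_j(x)=x^{L^j}-1$. We identify $V_{\mathbf m}$, as a vector space, with the group algebra

$$R_{\mathbf m}=\mathbb F[x_1,\dots,x_r]/(z_{m_1}(x_1),\dots,z_{m_r}(x_r)).$$

### 3.1 Tiling a space of polynomials

First take one variable and a level $m\ge1$. Its *tiles* are the pairs $\tau=(\ell,u)$ with $0\le\ell<m$ and $0\le u\le L-2$, together with $(0,L-1)$. We call $\ell$ the *type* of the tile. Order the tiles by decreasing $\ell$, and then by increasing $u$. Level $0$ has the single tile $(0,0)$. Define

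$$w_\tau=z_\ell^{\,u}\prod_{\ell<j<m}z_j^{L-1},\qquad\text{so that for } m\ge 1,\quad \deg w_\tau=L^m-L^{\ell+1}+uL^\ell .$$

The first tile has $w_\tau=1$, and passing to the next tile multiplies $w_\tau$ by $z_\ell$. So the polynomials $w_\tau x^i$, $0\le i<L^\ell$, have each of the degrees $0,\dots,L^m-1$ exactly once.

A tile of $\mathbf m$ is a tuple $\tau=(\tau_1,\dots,\tau_r)$, where $\tau_i$ is a tile of $m_i$. It has a type $\boldsymbol\ell=(\ell_1,\dots,\ell_r)$, and we put $w_\tau=\prod_iw_{\tau_i}(x_i)$. Then

$$V_{\mathbf m}=\bigoplus_\tau H_\tau,\qquad H_\tau=w_\tau V_{\boldsymbol\ell}.$$

**Lemma 4.** *Let $\tau$ have type $\boldsymbol\ell$, and let $P$ have degree at most $2(L^{\ell_i}-1)$ in each $x_i$. Then $w_\tau P\in V_{\mathbf m}$. Its component in $H_\tau$ is $w_\tau$ times the residue of $P$ in $R_{\boldsymbol\ell}$. Its component in $H_{\tau'}$ is zero unless $\tau'_i\ge\tau_i$ for all $i$.*

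*Proof.* By linearity we may take $P$ to be a monomial, and then it suffices to treat one variable. If $\ell=0$, then $P$ is constant and the claim is clear.

Otherwise $u\le L-2$, so $\deg(w_\tau P)\le L^m-2$. Write $P=P_0+z_\ell P_1$ with $\deg P_0<L^\ell$. The basis polynomials of the later tiles are multiples of $w_\tau z_\ell$, and they have every degree from $\deg(w_\tau z_\ell)$ to $L^m-1$. So $w_\tau z_\ell P_1$ lies in their span. ∎

### 3.2 Sampling a pseudorandom polynomial

Call a type $\boldsymbol\ell$ *small* if $\dim V_{\boldsymbol\ell}\le\lambda$, and *large* otherwise.

**Algorithm:** `SAMPLE`$(\mathbf m)$

**Input:** $\mathbf m\in\{0,\dots,h\}^r$.

**Output:** an element of $V_{\mathbf m}$.

---

1. For every large type $\boldsymbol\ell$ of a tile of $\mathbf m$, obtain $a_{\boldsymbol\ell,1},\dots,a_{\boldsymbol\ell,\kappa}$ by independent calls to `SAMPLE`$(\boldsymbol\ell)$.
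2. For every tile $\tau$ of small type $\boldsymbol\ell$, put $P_\tau=\mathcal U(V_{\boldsymbol\ell})$.
3. For every tile $\tau$ of large type $\boldsymbol\ell$, draw fresh noise $(e_{\tau,0},\dots,e_{\tau,\kappa})$ for $R_{\boldsymbol\ell}$. Put $P_\tau=e_{\tau,0}+\sum_{\nu\ge1} a_{\boldsymbol\ell,\nu}e_{\tau,\nu}$, computed without reduction.
4. Output $\sum_\tau w_\tau P_\tau$.

---

Each recursive call lowers the largest entry of $\mathbf m$, and the type $\mathbf 0$ is small. So the recursion has depth at most $h$, and the algorithm is efficient.

**Lemma 5.** *The output is indistinguishable from $\mathcal U(V_{\mathbf m})$. It is a sum of at most $h\kappa^h2^{hr}$ products, each with at most $h(r+1)$ factors, and each factor is $\lambda^3$-sparse. In every product, the degrees of the factors in $x_i$ add up to less than $L^{m_i}$.*

*Proof.* *Size:* Every noise polynomial has at most $(\lambda^h)^{1/h}=\lambda$ terms, and so does every $P_\tau$ of small type. Collecting the tiles by type, the output is

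$$\sum_{\boldsymbol\ell}\Big(\prod_i\prod_{\ell_i<j<m_i}z_j(x_i)^{L-1}\Big)\Big(E_{\boldsymbol\ell,0}+\sum_{\nu\ge1}a_{\boldsymbol\ell,\nu}E_{\boldsymbol\ell,\nu}\Big), \tag{3}$$

where

$$E_{\boldsymbol\ell,\nu}=\sum_{\tau\text{ of type }\boldsymbol\ell}e_{\tau,\nu}\prod_iz_{\ell_i}(x_i)^{u_i}.$$

For a small type only $\nu=0$ occurs, with $e_{\tau,0}=P_\tau$. There are at most $\lambda$ tiles of each type, and each product of powers $z_{\ell_i}(x_i)^{u_i}$ is $\lambda$-sparse. Hence $E_{\boldsymbol\ell,\nu}$ is $\lambda^3$-sparse.

Expand (3) recursively. A product is specified by a chain of at most $h$ successive types and at most $h$ choices of $\nu$. In each coordinate, the chain decreases strictly until it reaches $0$. Given its length, it is thus determined by one subset of $\{0,\dots,h-1\}$ per coordinate. This gives the bound on the number of products.

A product contains at most $h$ factors $E_{\boldsymbol\ell,\nu}$, and contains each $z_j(x_i)^{L-1}$ at most once. The degree bound follows by induction from the computation in Lemma 4.

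*Pseudorandomness:* By induction on the largest entry of $\mathbf m$, we may replace all the $a_{\boldsymbol\ell,\nu}$ by independent uniform elements. Let $a$ be their list. Apply Lemma 3 with $F_\tau=w_\tau P_\tau$ and $U=0$, taking the tiles in lexicographic order.

Lemma 4 gives condition 1. It also identifies $F'_\tau$ with the residue of $P_\tau$ in $R_{\boldsymbol\ell}$. For a small type this residue is uniform and independent of $a$. For a large type it is the last entry of a sample (2), whose multipliers are independent of the rest of $a$. So condition 2 holds. ∎

For example, fix $r=h$, let $L\to\infty$, and put $D=L^r$. Under Assumption B we obtain depth-4 circuits of size $O(D^4)$ and top fan-in $2^{O(r^2)}$ whose $D^r$ coefficients are indistinguishable from uniform in time $\mathrm{poly}(D)$.

### 3.3 Proof of Theorem 2

Let $h=4c+1$. Choose $L\in\{2^h,2^h+1\}$ prime to $q$, and let $r\to\infty$. Apply Lemma 5 to $\mathbf m=(h,\dots,h)$.

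Every gate has individual degree less than $\Delta=L^h$. The top fan-in is $O(2^{hr})=O(\lambda)$. Each product has $O(r)$ factors, and each monomial has degree $O(r)$. So the size is $s=O(\lambda^4\log^2\lambda)$. Since $\dim V_{\mathbf m}=\lambda^{4c+1}$, Lemma 1 applies. ∎

## 4 Hardness for $\Sigma\Pi\Sigma\Pi(k)$ Circuits

From now on we use only Assumption A. Fix $r$, and take the parameter $\lambda$ to be an integer $L\to\infty$. Constants hidden in $O(\cdot)$ may depend on $r,\beta,\kappa$, but not on $L$ or on the box at hand. We use the assumption with $\varepsilon=1/(r^2+1)$. We work with Laurent polynomials and clear denominators at the end.

### 4.1 Placing a cyclic ring on a tile

**Lemma 6.** *Let $1\le p\le r$, and let $M_1,\dots,M_p$ be positive integers with product $\mu$. Let $R=\mathbb F[X]/(X^M-\gamma)$, where $\mu\le M\le\beta\mu$ and $\gamma\neq0$. Let $T$ be the box with sides $\beta M_i$. Then there are a ring homomorphism $\pi:\mathbb F[x_1^{\pm1},\dots,x_p^{\pm1}]\to R$ and a basis $b_1,\dots,b_p$ of a lattice $\Gamma\subseteq\mathbb Z^p$ of index $M$, such that:*

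1. *Each of $1,X,\dots,X^{M-1}$ is the image of a monomial in $\langle T\rangle$.*
2. *Each $\pi(x^{b_i})$ is a scalar. If $v$ ranges over representatives of the cosets of $\Gamma$, the elements $\pi(x^v)$ form a basis of $R$.*
3. *Write $v\in\mathbb R^p$ as $\sum_i\sigma_i(v)b_i$. For an integer $\theta_0$ depending only on $r$ and $\beta$,*
$$\theta_0^{-1}\max_i|\sigma_i(v)|\ \le\ \max_i|v_i|/M_i\ \le\ \theta_0\max_i|\sigma_i(v)|.$$

*Proof.* Put $\omega_i=M_1\cdots M_{i-1}$ and $\pi(x^v)=X^{\omega\cdot v}$. This is well defined because $X$ is invertible. Every integer in $[0,M]$ has a mixed-radix representation $\omega\cdot v$, with $0\le v_i<M_i$ for $i<p$ and $0\le v_p\le\beta M_p$. This proves part 1.

Let $\Gamma=\{v\in\mathbb Z^p: M\mid\omega\cdot v\}$. For $i<p$, let $b_i$ have entry $M_i$ in position $i$, entry $-1$ in position $i+1$, and zeros elsewhere. These vectors generate the kernel of $v\mapsto\omega\cdot v$ on $\mathbb Z^p$. Let $b_p$ be the mixed-radix representation of $M$. Then $b_1,\dots,b_p$ is a basis of $\Gamma$, which has index $M$. Part 2 follows, since $\pi(x^v)$ is a nonzero scalar times $X^{(\omega\cdot v)\bmod M}$.

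Finally, divide the $i$-th coordinate of every basis vector by $M_i$. The resulting matrix has entries of absolute value at most $\beta$, and determinant of absolute value $M/\mu\ge1$. By Cramer's rule its inverse also has bounded entries. This proves part 3. ∎

### 4.2 Covering a box

**Definition.** A *$C$-cover* of a box $A$ is an efficiently samplable random element $f$ of a fixed space $V$, such that

$$\langle A\rangle\subseteq V\subseteq\langle CA\rangle\qquad\text{and}\qquad f\approx\mathcal U(V).$$

**Lemma 7.** *For each integer $0\le j\le2r^2$ there is a constant $C_j$ such that the following holds for all large $L$. Every box $A$ of dimension at most $r$ with $\mathrm{vol}(A)\le L^{j/2}$ has a $C_j$-cover that is a sum of at most $(\kappa+r+1)^j$ products. Every factor in these products lies in $\langle C_jA\rangle$ and has $O(L^{2r+1})$ terms.*

We use induction on $j$. If $\mathrm{vol}(A)\le L^{r+1}$, we take $f=\mathcal U(\langle A\rangle)$, which is a single polynomial with $O(L^{r+1})$ terms. We call this the *base case*. It includes $j=0$. For the remaining case we first describe the geometry, then give the algorithm and its analysis.

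**The tile.** Let $A$ have sides $n_1,\dots,n_\rho$. Call coordinate $i$ *long* if $n_i\ge L$, and *short* otherwise. Number the long coordinates $1,\dots,p$, and let $B$ be the box formed by the short ones.

For $i\le p$ put $M_i=\lfloor n_i/L\rfloor$, so that $LM_i\le n_i\le2LM_i$. Put $\mu=\prod_{i\le p} M_i$. Since $L^{r+1}<\mathrm{vol}(A)\le(2L)^r\mu$, we have $\mu>L/2^r$. In particular $p\ge1$.

Choose $M\in\mathcal M\cap[\mu,\beta\mu]$, and apply Lemma 6 to the corresponding hard ring $R$. As $M\le\beta L^{r^2}$, the noise for $R$ has weight at most $L$. Also

$$\mathrm{vol}(T)\le\beta^r\,\mathrm{vol}(A)/L\le L^{(j-1)/2}.$$

By induction, $T$ has a $C_{j-1}$-cover. Call its space $V_T$.

**The digits.** Fix an integer constant $\theta>\theta_0\beta(C_{j-1}+1)$, and put $m=2\theta_0L$. Define

$$y_i=x^{b_i},\qquad z_i=y_i-\pi(y_i),\qquad H=\big\langle\{v:-\theta\le\sigma_i(v)<-\theta+1\text{ for all }i\}\big\rangle .$$

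The space $H$ has one monomial from each coset of $\Gamma$. So $\pi$ maps $H$ isomorphically onto $R$, while $\pi(z_i)=0$. The change from powers of $y_i$ to powers of $z_i$ is triangular. Hence, for all positive integers $d_1,\dots,d_p$,

$$\bigoplus_{0\le u_i<d_i}z^uH=\big\langle\{v:-\theta\le\sigma_i(v)<-\theta+d_i\text{ for all }i\}\big\rangle. \tag{4}$$

Let $w$ range over the lattice points of $B$, and put

$$H_{u,w}=z^ux^wH,\qquad V_0=\bigoplus_{w}\ \bigoplus_{0\le u_i<2m+2\theta}H_{u,w}.$$

Call $(u,w)$ *interior* if all $u_i<2m$. Let $U$ be the sum of the non-interior summands of $V_0$.

**The boundary.** For $i\le p$, consider the symmetric convex body

$$K_i=\{v\in\mathbb R^p:|\sigma_i(v)|\le\theta,\ \ |\sigma_{i'}(v)|\le2m+\theta\text{ for }i'\ne i\}\times B.$$

By (4),

$$U\subseteq\sum_{i\le p}z_i^{2m}\langle K_i\rangle. \tag{5}$$

Part 3 of Lemma 6 gives $K_i\subseteq O(1)\cdot A$. Counting separately in each coset of $\Gamma$, the number of lattice points in $JK_i$ is

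$$O\Big(M\cdot L^{p-1}\prod_{i'>p}n_{i'}\Big)=O(\mathrm{vol}(A)/L).$$

Let $A_i$ and $\psi_i$ be given by Lemma 2 for $K_i$. The map $\psi_i$ sends the lattice points of $A_i$ injectively to lattice points of $JK_i$. So $\mathrm{vol}(A_i)\le L^{(j-1)/2}$ for large $L$, and $A_i$ has a $C_{j-1}$-cover.

The substitution $x^v\mapsto x^{\psi_i(v)}$ is an injective ring homomorphism that preserves the number of terms. It carries the space of this cover to a space $V_i$ with

$$\langle K_i\rangle\subseteq V_i\subseteq\langle C_{j-1}JK_i\rangle. \tag{6}$$

**Algorithm:** `COVER`$(j,A)$

**Input:** a box $A$ as in Lemma 7.

**Output:** a sample from a cover of $A$.

---

1. In the base case, output $\mathcal U(\langle A\rangle)$ and stop.
2. *Multipliers:* Obtain $a_1,\dots,a_\kappa\in V_T$ by independent calls to `COVER`$(j-1,T)$.
3. *Boundary:* For each $i\le p$, call `COVER`$(j-1,A_i)$ independently, and apply the substitution given by $\psi_i$ to obtain $g_i\in V_i$.
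4. *Interior:* For each interior $(u,w)$, draw fresh noise for $R$. Lift it term by term to $L$-sparse polynomials $e_{u,w,0},\dots,e_{u,w,\kappa}\in\langle T\rangle$, using part 1 of Lemma 6. Put $P_{u,w}=e_{u,w,0}+\sum_{\nu\ge1} a_\nu e_{u,w,\nu}$.
5. With $\eta=(y_1\cdots y_p)^{-m}$, output
$$f=\eta\cdot\Big(\sum_{(u,w)\text{ interior}}z^ux^wP_{u,w}+\sum_{i\le p}z_i^{2m}g_i\Big). \tag{7}$$

---

*Proof of Lemma 7.* Put $W=\sum_{i\le p}z_i^{2m}V_i$ and $V=\eta\,(V_0+W)$.

*Support:* We have $P_{u,w}\in\langle(C_{j-1}+1)T\rangle$. By the choice of $\theta$, all its exponent vectors satisfy $|\sigma_i|<\theta$. So (4) gives

$$P_{u,w}\in\bigoplus_{0\le u'_i<2\theta}z^{u'}H. \tag{8}$$

Therefore the first sum in (7) lies in $V_0$, and $f\in V$.

The space $\eta V_0$ is spanned by the monomials whose short coordinates lie in $B$ and whose long coordinates satisfy $-m-\theta\le\sigma_i<m+\theta$. Every point of $A$ has $|\sigma_i|\le2\theta_0L=m$. Hence $\langle A\rangle\subseteq V$.

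Conversely, $\max_i|\sigma_i(v)|=O(L)$ implies $|v_i|=O(LM_i)=O(n_i)$ for $i\le p$. Together with (6), this gives $V\subseteq\langle O(1)\cdot A\rangle$.

*Size:* Put $E_\nu=\eta\sum z^ux^we_{u,w,\nu}$, where the sum is over the interior pairs. Then

$$f=E_0+\sum_{\nu=1}^{\kappa}E_\nu\cdot a_\nu+\sum_{i\le p}(\eta z_i^{2m})\cdot g_i. \tag{9}$$

There are $O(L^r)$ interior pairs, and each $z^u$ has $O(L^r)$ terms. So $E_\nu$ has $O(L^{2r+1})$ terms. Each $\eta z_i^{2m}$ has $O(L)$ terms.

Substitute the inductive expressions for $a_\nu$ and $g_i$ into (9). The number of products is at most

$$1+(\kappa+r)(\kappa+r+1)^{j-1}\le(\kappa+r+1)^j.$$

The new factors lie in $\langle O(1)\cdot A\rangle$. So do the inherited ones, which lie in $\langle C_{j-1}T\rangle$ or $\langle C_{j-1}JK_i\rangle$. We choose $C_j$ larger than all these constants. The recursion has constant depth and all objects have size $\mathrm{poly}(L)$, so $f$ is efficiently samplable.

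*Pseudorandomness:* The recursive calls are independent of one another and of the noise. By induction we may replace every $a_\nu$ by $\mathcal U(V_T)$ and every $g_i$ by $\mathcal U(V_i)$. The second sum in (7) is then uniform in $W$.

By (5) and (6) we have $U\subseteq W$. So $\mathcal U(W)$ has the same distribution as $\mathcal U(U)+\mathcal U(W)$. It therefore suffices to prove

$$\sum_{(u,w)\text{ interior}}z^ux^wP_{u,w}+\mathcal U(U)\ \approx\ \mathcal U(V_0). \tag{10}$$

Apply Lemma 3 with $a=(a_1,\dots,a_\kappa)$ and $F_{u,w}=z^ux^wP_{u,w}$. Order the interior pairs by increasing $\sum_iu_i$. By (8), $F_{u,w}$ has components only in the spaces $H_{u+u',w}$ with $u'\ge0$. For $u'\neq0$, such a space either comes later in the order or lies in $U$. This is condition 1.

Since $\pi$ annihilates every $z_i$, the component of $F_{u,w}$ in $H_{u,w}$ is

$$z^ux^w\cdot(\pi|_H)^{-1}\Big(\pi(e_{u,w,0})+\sum_{\nu\ge1}\pi(a_\nu)\,\pi(e_{u,w,\nu})\Big).$$

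To verify condition 2, take a challenge $(\bar a_1,\dots,\bar a_\kappa,\xi)$ over $R$. Choose each $a_\nu$ uniformly among the preimages of $\bar a_\nu$ in $V_T$, and output $\big(a,\ z^ux^w(\pi|_H)^{-1}(\xi)\big)$.

The linear map $\pi:V_T\to R$ is onto, because $V_T\supseteq\langle T\rangle$. So the $a_\nu$ are independent and uniform in $V_T$. A Ring-LPN challenge now yields the first distribution in condition 2, and a uniform challenge yields the second. Assumption A thus gives condition 2, and (10) follows. ∎

### 4.3 Proof of Theorem 1

Let $r=3c+1$, and let $A$ be the $r$-dimensional box with all sides equal to $L^r$. Apply Lemma 7 with $j=2r^2$. We get $f\approx\mathcal U(V)$ with $\dim V\ge L^{r^2}$, and $f$ is a sum of at most

$$k=(\kappa+r+1)^{2r^2}=2^{O(c^2\log (c+1))}$$

products.

We next count the factors of a product. Each product corresponds to a path in the recursion, of length at most $2r^2$. Passing from a box to its tile $T$ multiplies the longest side by at most $\beta/L$.

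Passing to a boundary box $A_i$ multiplies the longest side by $O(1)$. Indeed, $\psi_i$ sends each unit vector to a nonzero integer vector, and $\psi_i(A_i)$ lies in a bounded dilate of the current box.

So after $r$ tile steps all sides are $O(1)$, and we are in the base case. By (9), a product therefore has at most $r+1$ factors that are polynomials $E_\nu$ or come from the base case. Its other factors come from boundary steps. There are at most $2r^2$ of these, each with $O(L)$ terms. Multiplying them out in groups of $r$ leaves at most $2r$ factors, each with $O(L^r)$ terms.

After padding with factors equal to $1$, every product has exactly $3r+1=9c+4$ factors. All exponents in them have absolute value $O(L^r)$. Multiply every factor by one fixed monomial of degree $O(L^r)$ that clears all denominators. This multiplies $f$ and $V$ by a fixed monomial, and so preserves both indistinguishability and dimension.

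We now have a $\Sigma\Pi\Sigma\Pi(k)$ circuit with $O(1)$ factors in total. Each has $O(L^{2r+1})$ monomials of degree $O(L^r)$. Its size is thus at most $s=O(L^{3r+1})$. Since

$$c(3r+1)<3cr+r=r^2,$$

we have $s^c=o(\dim V)$. The polynomials in $V$ have $r$ variables and degree $O(L^r)$, so Lemma 1 completes the proof. ∎

## 5 Discussion and Open Problems

Under low-noise Ring-LPN, a polynomial-time algorithm for general depth-4 circuits over a finite field cannot go beyond constant top fan-in. Several questions remain.

- **A fixed top fan-in:** Can general $\Sigma\Pi\Sigma\Pi(2)$ circuits be reconstructed in polynomial time? Our circuits have boundedly many factors per gate, and such circuits can always be interpolated in polynomial time. A superpolynomial bound for fixed $k$ would need a different construction.
- **Multilinear circuits:** Our gates multiply polynomials in the same variables, and Ring-LPN enters through the resulting collisions of monomials. The method therefore does not settle the question of [GKL12] about multilinear circuits with non-constant top fan-in. Does Theorem 2 hold with $\Delta=1$?
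- **Growth of the exponent:** Can the exponent in Corollary 1 be raised to $k^{\Omega(1)}$? The loss in our proof comes from the recursion on the boundary.
- **Characteristic zero:** Does Theorem 1 hold over $\mathbb Q$? Lifting our circuits to the integers exposes the magnitudes of their coefficients, which the assumption does not protect.

## References

[ABD+18] C. Aguilar-Melchor, O. Blazy, J.-C. Deneuville, P. Gaborit, and G. Zémor. Efficient encryption from random quasi-cyclic codes. *IEEE Trans. Inf. Theory*, 64(5), 2018.

[AD08] S. Aaronson and A. Drucker. Arithmetic natural proofs theory is sought. *Shtetl-Optimized* (blog post), 2008.

[BCCD23] M. Bombar, G. Couteau, A. Couvreur, and C. Ducros. Correlated pseudorandomness from the hardness of quasi-abelian decoding. In *CRYPTO*, 2023.

[BCG+20] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, and P. Scholl. Efficient pseudorandom correlation generators from Ring-LPN. In *CRYPTO*, 2020.

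[BN25] M. Braverman and S. Newman. Practical secure delegated linear algebra with trapdoored matrices. arXiv:2502.13060, 2025.

[BS24] V. Bhargava and D. Shringi. Faster & deterministic FPT algorithm for worst-case tensor decomposition. *ECCC* TR24-123, 2024.

[BSV20] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction of depth-4 multilinear circuits. In *SODA*, 2020.

[BSV21] V. Bhargava, S. Saraf, and I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In *STOC*, 2021.

[FK09] L. Fortnow and A. R. Klivans. Efficient learning algorithms yield circuit lower bounds. *J. Comput. Syst. Sci.*, 75(1), 2009.

[FSV18] M. A. Forbes, A. Shpilka, and B. L. Volk. Succinct hitting sets and barriers to proving lower bounds for algebraic circuits. *Theory of Computing*, 14, 2018.

[GGM86] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 33(4), 1986.

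[GKL12] A. Gupta, N. Kayal, and S. Lokam. Reconstruction of depth-4 multilinear circuits with top fan-in 2. In *STOC*, 2012. Also *ECCC* TR11-153.

[GKSS17] J. A. Grochow, M. Kumar, M. Saks, and S. Saraf. Towards an algebraic natural proofs barrier via polynomial identity testing. arXiv:1701.01717, 2017.

[Hås90] J. Håstad. Tensor rank is NP-complete. *J. Algorithms*, 11(4), 1990.

[HKL+12] S. Heyse, E. Kiltz, V. Lyubashevsky, C. Paar, and K. Pietrzak. Lapin: An efficient authentication protocol based on Ring-LPN. In *FSE*, 2012.

[KS01] A. R. Klivans and D. A. Spielman. Randomness efficient identity testing of multivariate polynomials. In *STOC*, 2001.

[KS09] Z. S. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *CCC*, 2009.

[KSh09] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 75(1), 2009.

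[Nar26] A. K. Narayanan. Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848, 2026.

[PSV24] S. Peleg, A. Shpilka, and B. L. Volk. Tensor reconstruction beyond constant rank. In *ITCS*, 2024.

[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM J. Comput.*, 38(6), 2009.

[ST26] A. Shpilka and Y. Tal. Polynomial identity testing and reconstruction for depth-4 powering circuits of high degree. arXiv:2602.20832, 2026.

[TV06] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[VZ25] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography: Trapdoored matrices and applications. arXiv:2502.13065, 2025.
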